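# A short proof of the convergence rates for the pre-asymptotic substitution bandwidth selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Huang [1999, Statist. Probab. Lett. 43, 309–316] obtained the relative rates $n^{-2/7}$ and $n^{-2/5}$ for the pre-asymptotic substitution bandwidth selector in local linear regression, with pilot fits of degree 3 and 5 and suitable pilot bandwidths. This note gives a short, self-contained proof of both rates. The setting is theirs: constant error variance, a $C^4$ regression function, a positive $C^2$ design density, and a weight that vanishes smoothly at the endpoints. The only regularity asked of the symmetric, compactly supported kernel is bounded variation. The proof compares each minimizer with one neighbouring bandwidth. It uses no second-order bias or variance expansion, no derivative of the criterion, and no outside result on quadratic functionals.

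*Keywords:* Bandwidth selection; Bounded variation; Convergence rate; Local polynomial regression

## 1. Introduction

Local polynomial regression estimates a curve by weighted least squares in a moving window; see Ruppert and Wand (1994) and Fan and Gijbels (1996). Its accuracy depends on the width of the window, which in practice is chosen from the data. A selection rule is commonly judged by its relative distance from the bandwidth that minimizes the conditional mean integrated squared error (MISE).

Plug-in rules, such as that of Ruppert et al. (1995), estimate the constants in an asymptotic formula for this bandwidth. Fan and Gijbels (1995) instead substitute pilot estimates into the finite-sample bias and variance and minimize the result. Fan and Huang (1999, Theorem 3) found the rates of this selector, and theirs is the only proof we know. They expand the bias and variance to second order, expand the MISE and its first two derivatives, and repeat the argument for the estimated MISE. The rates are then taken from a theorem of Huang and Fan (1995) on quadratic functionals; see also Huang and Fan (1999). Details are deferred to Huang (1995).

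Our purpose is to prove the same theorem directly. We keep Fan and Huang's plan of relating both minimizers to the asymptotically optimal bandwidth, and simplify it in three ways.

- A minimizer $h$ is compared with one of its neighbours $h\exp(\pm n^{-2/5})$. This replaces both derivatives of the criterion.
- The true and estimated criteria are the same function of a few local averages. One linearization treats both, and a sign symmetry removes the need to compute second-order terms.
- After linearization, only the norm and a linear functional of the pilot error matter. Both are bounded here, with no analysis of quadratic forms in the errors.

Several devices are borrowed. Linearizing an integral functional with a squared-norm remainder is standard (Goldstein and Messer, 1992). So is sharing derivatives between the two factors of an integrated bias (Bickel and Ritov, 1988; Giné and Nickl, 2008). Integration by parts against the empirical distribution goes back to Nadaraya (1965), and Chiu (1991) uses the empirical characteristic function in bandwidth selection. Our approximation to the pilot weights is the usual equivalent kernel, in the "internal" form of Mack and Müller (1989) and Jones et al. (1994).

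Section 2 fixes notation. Section 3 gives the conditions and the estimates for the design. Section 4 states the pilot estimates and the theorem, and Section 5 contains all proofs.

## 2. Local polynomial fitting

The data are $n$ independent copies $(X_i,Y_i)$ of
$$Y=m(X)+\sigma\varepsilon,\qquad E\varepsilon=0,\quad \operatorname{var}\varepsilon=1,$$
where $X$ has density $f$ and is independent of $\varepsilon$. Put $\beta_j=m^{(j)}/j!$. The local polynomial fit of degree $p$ at $x$, with kernel $K$ and bandwidth $h$, estimates $(\beta_0(x),\dots,\beta_p(x))$ by minimizing
$$\sum_i\Big\{Y_i-\sum_{j=0}^p\beta_j(X_i-x)^j\Big\}^2K(u_i),\qquad u_i=\frac{X_i-x}{h}.$$

For a function $k$ write $k_h(t)=k(t/h)/h$ and
$$P_hk(x)=\frac1n\sum_ik_h(X_i-x),\qquad P_0k(x)=f(x)\int k .$$
Let $s_j=P_h(u^jK)$, $v_j=P_h(u^jK^2)$ and $D=s_0s_2-s_1^2$. The local linear estimator is $\hat m(x)=\sum_i\ell_iY_i$, where
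$$\ell_i=\frac{(s_2-s_1u_i)K(u_i)}{nhD},\qquad \sum_i\ell_i=1,\qquad\sum_i\ell_iu_i=0. \tag{2.1}$$

## 3. Asymptotic expansion

For a weight $w$ supported on $[a,b]$, the conditional MISE is
$$M(h)=\int\Big[\Big\{\sum_i\ell_im(X_i)-m(x)\Big\}^2+\sigma^2\sum_i\ell_i^2\Big]w(x)\,dx .$$
Let $h_{\rm OPT}$ be any minimizer of $M$ over a range $H_n$. A bandwidth is excluded if the fit is undefined on a set of positive weight. The conditions are as follows.

**(A1)** $m$ has four continuous derivatives on $[a,b]$.

**(A2)** $f$ is positive and has two continuous derivatives on $[a,b]$.

**(A3)** $H_n$ is an interval containing $\gamma n^{-1/5}$ for a fixed $\gamma>0$, and $\sup H_n\to0$.

**(A4)** $K$ is a symmetric probability density of bounded variation with compact support. After rescaling, it vanishes outside $[-1,1]$.

**(A5)** $w\ge0$ has three bounded derivatives, and $w^{(i)}(a)=w^{(i)}(b)=0$ for $i=0,\dots,3$.

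Condition (A3) includes the ranges of Fan and Huang, and we do not need their condition $nh+\log h\to\infty$. Three points that their statement leaves implicit are understood as follows.

First, they ask for a bounded second derivative of $K$ almost everywhere. We take this to allow finitely many corners or jumps, as in the Epanechnikov and uniform kernels, and then it implies (A4). Kernels of infinite variation are not considered.

Second, a fit near $a$ or $b$ uses any observations just outside $[a,b]$. At each endpoint, therefore, either the design stops there or (A1) and (A2) hold slightly beyond it.

Third, $\sigma>0$ and $\int\beta_2^2w>0$. This is needed to define the asymptotically optimal bandwidth
$$h_{\rm O}=\Big(\frac{V_0}{4nA_0}\Big)^{1/5},\qquad A_0=\Big(\int u^2K\Big)^2\int\beta_2^2w,\qquad V_0=\sigma^2\int K^2\int\frac wf .$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(w\,dx)$. For any quantity $Z_h$ and either choice of sign, put
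$$\eta=n^{-1/5},\qquad h'=he^{\pm\eta^2},\qquad \Delta Z_h=Z_{h'}-Z_h .$$

**Lemma 1.** *Assume* (A2) *and* (A5). *Fix a function $k$ of bounded variation vanishing outside $[-1,1]$, a function $\psi\in C^2[a,b]$, a constant $\kappa>1$ and a sequence $\delta_n\to0$.*

1. *Uniformly for $n^{-1/4}\le h\le\delta_n$, we have $\|P_hk-P_0k\|=O_P(h)$.*
2. *Uniformly for $\eta/\kappa\le h\le\kappa\eta$, we have $\|\Delta P_hk\|=O_P(\eta^3)$ and, if $k$ is even,*
$$\langle P_hk-P_0k,\psi\rangle=O_P(\eta^2),\qquad\langle\Delta P_hk,\psi\rangle=O(\eta^4).$$

## 4. Pre-asymptotic substitution bandwidth selector

Let $\hat\beta_2,\hat\beta_3$ come from a pilot fit of degree $p$ with nonrandom bandwidth $g$, and let $\hat\sigma^2$ estimate $\sigma^2$. The selector $\hat h_{\rm OPT}$ is any minimizer over $H_n$ of
$$\hat M(h)=\int\Big[\Big(\sum_i\ell_i\{\hat\beta_2(x)(X_i-x)^2+\hat\beta_3(x)(X_i-x)^3\}\Big)^2+\hat\sigma^2\sum_i\ell_i^2\Big]w(x)\,dx .$$
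With positive constants $d_1,d_2,d_3$, the two pilot choices and their target rates $r$ are

- **(P3)** $p=3$, $g=d_1n^{-1/7}$, and $r=n^{-2/7}$;
- **(P5)** $p=5$, $g\in(d_2n^{-3/25},d_3n^{-1/10})$, and $r=n^{-2/5}$.

In both cases
$$g^{p-1}+\frac1{ng^5}+\eta^2=O(r),\qquad r=O(g^2),\qquad n^{-1/2}=O(g^3). \tag{4.1}$$

**Lemma 2.** *Assume* (A1), (A2), (A4), (A5), *and* (P3) *or* (P5). *For $j=2,3$ let $e_j=g^{j-2}(\hat\beta_j-\beta_j)$. Then, for each fixed $\psi\in C^2[a,b]$,*
$$\sup_{[a,b]}|e_j|=O_P(1),\qquad\|e_j\|^2=O_P(r),\qquad\langle e_2,\psi\rangle=O_P(r).$$

**Theorem 3** (Fan and Huang, 1999). *Assume* (A1)–(A5), *understood as in Section 3, and $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$. Then*
$$\frac{\hat h_{\rm OPT}-h_{\rm OPT}}{h_{\rm OPT}}=\begin{cases}O_P(n^{-2/7})&\text{under (P3)},\\ O_P(n^{-2/5})&\text{under (P5)}.\end{cases}$$

## 5. Proofs

The letters $c,C$ denote positive constants, and pointwise bounds are uniform in $x\in[a,b]$. We start with three preliminary facts.

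*Averages.* Let $F$ be the distribution function of $X$ and $F_n$ its empirical version. Kolmogorov's theorem gives $\sup|F_n-F|=O_P(n^{-1/2})$. His maximal inequality, applied given the design with the $X_i$ in increasing order, gives $\sup_t|n^{-1}\sum_i\varepsilon_i1\{X_i\le t\}|=O_P(n^{-1/2})$. Integrating by parts,
$$\Big|P_hk(x)-\int k(u)f(x+hu)\,du\Big|+\Big|\frac1n\sum_i\varepsilon_ik_h(X_i-x)\Big|\le\frac{\zeta_n{\rm TV}(k)}h, \tag{5.1}$$
where TV is total variation. A single random variable $\zeta_n=O_P(n^{-1/2})$ serves for all $x$, $h$ and compactly supported $k$.

*Invertibility.* Let $U(u)=(1,u,\dots,u^p)^T$ and $S_h=P_h(UU^TK)$. Take $\delta_n\to0$ larger than $g$ and $\sup H_n$. For small $h$, at least one half of $[x-h,x+h]$ lies in $[a,b]$, and both $\int_0^1UU^TK$ and $\int_{-1}^0UU^TK$ are positive definite. So by (5.1), with probability tending to one,
$$cI\le S_h(x)\le CI,\qquad\#\{i:|X_i-x|\le h\}\le Cnh\qquad(n^{-1/4}\le h\le\delta_n). \tag{5.2}$$
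We work on this event, which depends only on the design.

*Edges and remainders.* Call $x$ *interior* for bandwidth $h$ if $[x-h,x+h]\subset[a,b]$, and an *edge point* otherwise. By (A5), $w\le Ch^3$ at edge points, so they have total weight $O(h^4)$. Also $\phi=\psi w$, extended by zero, lies in $C^2(\mathbb R)$. We may take $m\in C^4(\mathbb R)$ without changing it at the design points used. Then
$$R(x,t)=m(x+t)-\sum_{j=0}^3\beta_j(x)t^j$$
satisfies $R=O(t^4)$ and $\partial_tR=O(|t|^3)$.

**Proof of Lemma 1.** The mean of $P_hk$ differs from $P_0k$ by $O(h)$ at interior points and by $O(1)$ at edge points. Since $n^{-1/2}/h\le h$, part 1 follows from (5.1).

For part 2, first note that
$$\int|\Delta k_h|=O(\eta^2). \tag{5.3}$$
This holds uniformly for indicators of subintervals of $[-1,1]$, and $k$ is almost everywhere a mixture of these under a finite signed measure. Hence the mean of $\Delta P_hk$ is $O(\eta^2)$ everywhere. At points interior for both bandwidths it is $O(|h'-h|)=O(\eta^3)$. Its norm is therefore $O(\eta^3)$.

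By (5.3) and bounded variation, the Fourier transform of $\Delta k_h$ is at most $C\min\{\eta^2,|\eta\xi|^{-1}\}$ in modulus. Let $\chi_n$ be the empirical characteristic function of the $X_i$. Plancherel's identity gives
$$\|\Delta P_hk-E\Delta P_hk\|^2\le C\int\min\{\eta^4,(\eta\xi)^{-2}\}\,|\chi_n(\xi)-E\chi_n(\xi)|^2\,d\xi .$$
The right side does not depend on $h$, and its mean is $O(\eta/n)=O(\eta^6)$. This proves the norm bound.

Finally,
$$\langle P_hk,\psi\rangle=\frac1n\sum_i\int k(u)\phi(X_i-hu)\,du .$$
For even $k$, the derivative of this expression in $h$ is bounded by $Ch$, because $\int uk=0$ and $\phi'$ is Lipschitz. Its limit as $h\to0$ is a sample mean, equal to $\langle P_0k,\psi\rangle+O_P(n^{-1/2})$. Integrating the derivative from $0$ to $h$, and from $h$ to $h'$, gives the last two bounds. □

**Proof of Lemma 2.** Here $u_i=(X_i-x)/g$. Let $L_j(x,u)$ be entry $j$ of $S_g(x)^{-1}U(u)K(u)$, counting from $0$. By (5.2), its supremum and its variation in $u$ are bounded. Since the fit reproduces cubics, $e_j=\bar e_j+z_j$, where
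$$\bar e_j(x)=\frac1{ng^3}\sum_iL_j(x,u_i)R(x,gu_i),\qquad z_j(x)=\frac\sigma{ng^3}\sum_iL_j(x,u_i)\varepsilon_i .$$
By (5.2), $\bar e_j=O(g^2)$ and $z_j(x)$ has conditional variance $O(1/(ng^5))$. By (5.1), $\sup|z_j|=O_P(n^{-1/2}g^{-3})$. The first two claims now follow from (4.1).

For the third, choose the even polynomial $Q$ of degree at most $p-1$ such that $L=QK$ satisfies
$$\int u^jL(u)\,du=1\{j=2\},\qquad j=0,\dots,p. \tag{5.4}$$
The equations with even $j$ form a nonsingular Gram system, and the others hold by symmetry. For interior $x$ put
$$\tilde L(u)=L(u)\{1/f(x)+gu\,(1/f)'(x)\}=L(u)/f(x+gu)+O(g^2).$$
Both $\tilde L$ and $L_2(x,\cdot)$ have the form $k=\lambda^TUK$, for which $P_g(Uk)=S_g\lambda$. For $L_2$ this vector is exactly $\int UL$. For $\tilde L$ it is $\int UL+O_P(g^2)$, by (5.1) and (4.1). As $S_g^{-1}$ is bounded,
$$L_2(x,u)=L(u)/f(x+gu)+O_P(g^2)\qquad(x\text{ interior},\ |u|\le1). \tag{5.5}$$

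*The noise.* We have $\langle z_2,\psi\rangle=\sigma n^{-1}\sum_i\omega_i\varepsilon_i$, summed over the $X_i$ within $g$ of $[a,b]$, where
$$\omega_i=g^{-3}\int\phi(x)L_2(x,u_i)\,dx=\frac1{g^2f(X_i)}\int\phi(X_i-gu)L(u)\,du+O_P(1)$$
uniformly in $i$. Here we used (5.5) at interior points and $\phi=O(g^3)$ at edge points. The last integral is $O(g^2)$, because $\phi\in C^2$ and $\int L=\int uL=0$. So $\max|\omega_i|=O_P(1)$. The $\omega_i$ depend only on the design, and hence $\langle z_2,\psi\rangle=O_P(n^{-1/2})$.

*The bias.* For $p=3$, the bound $\bar e_2=O(g^2)$ is enough. Let $p=5$. The function $u\mapsto L_2(x,u)R(x,gu)$ has variation $O(g^4)$. Apply (5.1) and then (5.5) at interior points; edge points contribute $O(g^6)$. The result is
$$\langle\bar e_2,\psi\rangle=g^{-2}\int L(u)\rho(gu)\,du+O_P(g^4),\qquad\rho(t)=\int\phi(x)R(x,t)\,dx .$$
The function $\rho$ and its first three derivatives vanish at $0$. Moreover $\rho^{(4)}(t)=\int\phi(y-t)m^{(4)}(y)\,dy$ is $C^2$. Thus $\rho(t)=\rho_4t^4+\rho_5t^5+O(t^6)$ for constants $\rho_4,\rho_5$. By (5.4), $\langle\bar e_2,\psi\rangle=O_P(g^4)=O_P(r)$. □

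**Proof of Theorem 3.** Let $N$ be either $M$ or $\hat M$, and let $h_*$ be the point of the closure of $H_n$ nearest to $h_{\rm O}$. It suffices to show that any minimizer of $N$ equals $h_*\{1+O_P(r)\}$.

*Step 1: one formula for both criteria.* Define the vector function
$$T_h=(s_0,\dots,s_4,\ v_0,v_1,v_2,\ y_2,y_3,\ q_0,q_1)$$
and the number $\tau$ as follows.

- For $M$, take $\tau=\sigma^2$, $y_2=\beta_2$, $y_3=h\beta_3$ and $q_j=(nh^3)^{-1}\sum_iu_i^jK(u_i)R(x,X_i-x)$.
- For $\hat M$, take $\tau=\hat\sigma^2$, $y_2=\hat\beta_2$, $y_3=h\hat\beta_3$ and $q_j=0$.

By (2.1), exactly,
$$N(h)=h^4A_h+\frac{V_h}{nh},\qquad A_h=\int\mathcal B(T_h)^2w,\qquad V_h=\tau\int\mathcal V(T_h)w,$$
where
$$\mathcal B=\frac{s_2(y_2s_2+y_3s_3+q_0)-s_1(y_2s_3+y_3s_4+q_1)}{D},\qquad\mathcal V=\frac{s_2^2v_0-2s_1s_2v_1+s_1^2v_2}{D^2}.$$
Define $T_0$ by using $P_0$ in $s_j$ and $v_j$, with $y_2=\beta_2$ and $y_3=q_0=q_1=0$. Substituting $T_0$ and $\tau=\sigma^2$ gives the constants $A_0,V_0$ of Section 3. By (5.2), $D\ge c$ on convex combinations of $T_0(x)$ and the $T_h(x)$, $n^{-1/4}\le h\le\delta_n$, because the matrices bounded below by $cI$ form a convex set.

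We have $q_j=O(h^2)$ by (5.2), and $\|\hat\beta_3\|=O_P(1)$ by Lemma 2 and (4.1). The two lemmas therefore give
$$\|T_h-T_0\|=O_P(h+\sqrt r)\qquad\text{uniformly for }n^{-1/4}\le h\le\delta_n. \tag{5.6}$$

*Step 2: minimizers have order $\eta$.* Both $\mathcal B$ and $\mathcal V$ are linear in $(v,y,q)$, with coefficients that are bounded Lipschitz functions of $s$ on the set just described. So they change by at most $C|T_h-T_0|$ between $T_0$ and $T_h$. By (5.6),
$$N(h)=\{1+o_P(1)\}\{A_0h^4+V_0/(nh)\}\qquad\text{uniformly for }n^{-1/4}\le h\le\delta_n .$$
If $h<n^{-1/4}$, at most $Cn^{3/4}$ of the weights $\ell_i$ are nonzero. They sum to one, so $\sum\ell_i^2\ge cn^{-3/4}$ and $N(h)\ge c\tau n^{-3/4}$. Compare these values with $N(\gamma\eta)$, which has order $n^{-4/5}$. It follows that for some fixed $\kappa$, with probability tending to one, all minimizers lie in $[\eta/\kappa,\kappa\eta]$. All bounds below are uniform over this interval.

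*Step 3: linearization.* We show that
$$|A_h-A_0|+|V_h-V_0|=O_P(r),\qquad|\Delta A_h|+|\Delta V_h|=O_P(\eta^2r). \tag{5.7}$$
Call the coordinates $s_1,s_3,v_1,y_3,q_1$ *odd*, and the others *even*. Every coordinate $Z_h$ of $T_h$ satisfies
$$\sup|Z_h|=O_P(1),\qquad\|Z_h-Z_0\|=O_P(\sqrt r),\qquad\|\Delta Z_h\|=O_P(\eta^2\sqrt r), \tag{5.8}$$
and every even coordinate satisfies, for fixed $\psi\in C^2[a,b]$,
$$\langle Z_h-Z_0,\psi\rangle=O_P(r),\qquad\langle\Delta Z_h,\psi\rangle=O_P(\eta^2r). \tag{5.9}$$
For $s_j$ and $v_j$, these follow from (5.2) and Lemma 1. For $y_2$ and $y_3$, they follow from Lemma 2 and (5.6), since $h=O(g)$, $\Delta y_2=0$ and $\Delta y_3=O(\eta^2)y_3$. For $q_j$, we already have $\sup|q_j|=O(\eta^2)$. Since $R=O(\eta^4)$ on both windows, (5.3) with $k=u^jK$ gives
$$\int_a^b|\Delta q_j|\le C\eta^4\int|\Delta(h^{-2}k_h)|=O(\eta^4).$$
Hence $\|\Delta q_j\|^2=O(\eta^6)$, and (5.8) and (5.9) hold for $q_j$ too.

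Let $\Phi$ be $\mathcal B^2$ or $\mathcal V$. Its second derivatives are $O_P(1)$ on the triangle with vertices $T_0,T_h,T_{h'}$, so
$$\begin{aligned}\Phi(T_h)-\Phi(T_0)&=\nabla\Phi(T_0)\cdot(T_h-T_0)+O_P(1)\,|T_h-T_0|^2,\\ \Delta\Phi(T_h)&=\nabla\Phi(T_0)\cdot\Delta T_h+O_P(1)\,|\Delta T_h|\,(|T_h-T_0|+|\Delta T_h|).\end{aligned}$$
Changing the signs of all odd coordinates leaves $\Phi$ unchanged and fixes $T_0$. Thus the odd entries of $\nabla\Phi(T_0)$ vanish. The even entries are smooth functions of $f$ and $\beta_2$, so they are fixed elements of $C^2[a,b]$.

Now integrate against $w$. Bound the linear terms by (5.9), and the remainders by (5.8) and the Cauchy–Schwarz inequality. Since $\tau=\sigma^2+O_P(r)$ does not depend on $h$, this proves (5.7).

*Step 4: comparison with a neighbour.* Let $h$ minimize $N$. If $|\log(h/h_*)|\le\eta^2$, we are done. Otherwise choose the sign in $h'=he^{\pm\eta^2}$ so as to move towards $h_*$. Then $h'\in H_n$, and the move is also towards $h_{\rm O}$. By (5.7),
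$$\begin{aligned}0\le N(h')-N(h)&=\pm\eta^2\Big(4A_0h^4-\frac{V_0}{nh}\Big)+O_P(\eta^6r)\\&=-\eta^2\,\frac{V_0}{nh}\,\Big|\Big(\frac h{h_{\rm O}}\Big)^5-1\Big|+O_P(\eta^6r).\end{aligned}$$
Since $1/(nh)\ge\eta^4/\kappa$, we obtain $h/h_{\rm O}=1+O_P(r)$. As $h_*$ lies between $h$ and $h_{\rm O}$, also $h/h_*=1+O_P(r)$. □
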